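\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A Short Proof of a Disturbance Propagation Bound\\
for Vehicular Platoons with High-Gain Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a vehicular platoon, a disturbance that hits one vehicle also changes
the gaps between the others. Wu, Zhang and Dimarogonas bounded this
effect for a platoon of $n+1$ vehicles with communication range $r$,
controlled by a high-gain nonlinear protocol whose formation maps have a
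bounded and uniformly diagonally dominant Jacobian. Their proof combines
a block matrix measure analysis with a singular perturbation argument.
This note gives a short, self-contained proof of their theorem. The
coupling term in the fast dynamics is treated as an input, so that the
closed loop becomes a cascade. Two integrations and one linear inequality
then give the result, with the same norms, rates and coefficients. The
proof also shows that one gain threshold works for all initial states and
disturbances if the offset in the bound is allowed to grow linearly with
them. As a byproduct, for $r\geq2$, fixed gain ratios and a sufficiently
large minimal gain $k_{\min}$ (depending on $n$ and $r$), the worst-case
amplification of disturbances from the equilibrium is of order
$n/(rk_{\min})$.
\end{abstract}

\section{Introduction}

A vehicular platoon is a string of automated vehicles that travel with
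small prescribed gaps. Each controller has access to only a few other
vehicles, so an error created at one place is passed along the string.
\emph{String stability} asks for error bounds that are uniform in the
platoon length \citep{swaroop1996}. With constant spacing it can be
obtained by broadcasting information from the leader (see e.g.,
\citealp{monteil2019}), but it fails for broad classes of linear
controllers that use only local information
\citep{seiler2004,middleton2010}. It is therefore natural to ask how the
errors depend on the communication range.

\citet{wu2024} studied this question for a nonlinear protocol in which
each vehicle hears from $r$ predecessors. Their main result
\citep[Thm.~3]{wu2024}\footnote{Numbered statements and equations of that
paper refer to its arXiv version.} bounds the spacing and velocity errors
at all times, for bounded initial errors and disturbances and
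sufficiently high gains. Its proof has two parts. The first shows that
the state-dependent Jacobian of the fast subsystem is contractive in a
block norm. It uses the block matrix measure inequality of
\citet{strom1975}, a monotonicity property of matrix measures, and the
diagonal stability of Hurwitz Metzler matrices. The second, which follows
\citet{christofides1996}, argues by contradiction on a maximal time
interval and splits off a short initial period. We are not aware of
another proof of this theorem.

Several works treat general two-time-scale systems by contraction theory.
\citet{delvecchio2013} give explicit estimates when, in essence, the
coupling term in the fast error dynamics is bounded. The work closest to
ours in method is \citet{bousquet2015}, where this term may grow linearly
and a small-gain argument is applied to running maxima. Their Lemma~3
starts from a fast error that is already small, a further lemma handles
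the initial layer by an exit-time argument, and the resulting theorem
holds after a transient. \citet[Thm.~4.9]{cothren2023} obtain estimates
for all times, but for absolutely continuous disturbances and in terms of
their derivatives. As stated, these results do not give the theorem of
\citet{wu2024}, which prescribes the transient and admits discontinuous
disturbances.

This note shows that both parts of the original proof can be avoided. We
move the \emph{whole} coupling term of the fast subsystem into its input.
The remaining fast dynamics has a constant matrix, so no state-dependent
fast Jacobian has to be analyzed. The new input reaches the state with a
gain of order $1/k_{\min}$, where $k_{\min}$ is the smallest control
gain, and it is bounded by a fixed multiple of the state. Hence it is
controlled by a single linear inequality. The tools are classical: the
matrix measure estimate of \citet{coppel1965} and \citet{desoer1972}, the
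small-gain argument on truncated signals of \citet{zames1966}, used here
as in \citet{bousquet2015}, and the fact that a boundary layer has a
small integral, which is familiar from Tikhonov's theorem
\citep[Ch.~11]{khalil2002}. Our contribution is to show that they yield
the full theorem, and a global version of it, in a few lines.

Section~\ref{sec:pre} proves the one estimate that we need, and
Section~\ref{sec:prob} recalls the platoon model. The theorem and its
proof are in Section~\ref{sec:main}. Section~\ref{sec:scale} contains a
byproduct on the dependence on $n/r$, which the main proof does not use.

\section{Preliminaries}\label{sec:pre}

Given a norm $|\cdot|$ on $\R^n$, we write $\|\cdot\|$ for the induced
matrix norm and
\[
\mu(M):=\lim_{s\to0^+}\frac{\|I+sM\|-1}{s}
\]
for the matrix measure. Subscripts indicate the underlying vector norm.
The definition gives
\begin{equation}\label{eq:mu}
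\mu(M+N)\leq\mu(M)+\|N\|,\qquad
\mu_\infty(M)=\max_i\Big\{M_{ii}+\sum_{j\neq i}|M_{ij}|\Big\}.
\end{equation}
For a signal $b$, the essential suprema of $|b(\cdot)|$ over $[0,t]$ and
over $[0,\infty)$ are written $\|b_t\|$ and $\|b\|$, respectively.

The following estimate is standard \citep{coppel1965,desoer1972}. We
include its proof to keep the note self-contained.

\begin{Proposition}\label{prop:basic}
Let $\xi$ be locally absolutely continuous and $b$ locally integrable.
Suppose that $\dot\xi=M(t)\xi+b$ and $\mu(M(t))\leq-\eta$ for almost all
$t\geq0$. Then, for all $t\geq0$,
\[
|\xi(t)|\leq\exp(-\eta t)|\xi(0)|
+\int_0^t\exp(-\eta(t-\tau))|b(\tau)|\diff\tau .
\]
\end{Proposition}

\begin{proof}
For almost all $t$, we have
$|\xi(t+s)|\leq\|I+sM(t)\|\,|\xi(t)|+s|b(t)|+o(s)$ as $s\to0^+$. Thus the
locally absolutely continuous function $|\xi|$ satisfies
$\frac{\diff}{\diff t}|\xi|\leq-\eta|\xi|+|b|$ almost everywhere.
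Multiply by $\exp(\eta t)$ and integrate.
\end{proof}

\section{Problem formulation}\label{sec:prob}

The model and the controller are those of \citet{wu2024}. Vehicle $0$ is
the leader, with position $p_0$ and velocity $v_0$. The followers obey
\begin{equation}\label{eq:platoon}
\dot p_i=v_i,\qquad m_i\dot v_i=u_i+\theta_i,\qquad i=1,\dots,n,
\end{equation}
with masses $m_i$, controls $u_i$ and disturbances $\theta_i$. The gaps
are $x_i:=p_{i-1}-p_i$, and $e\in\R^n$ collects their desired values. The
disturbances and the acceleration of the leader are combined into
\[
w_i:=\theta_i/m_i-\dot v_0 .
\]
We only require $w$ to be measurable and locally essentially bounded.

The controller is built from $C^1$ formation maps $d_i(x_i,x_{i+1})$,
$i<n$, and $d_n(x_n)$, all of which vanish at $x=e$. With the convention
$\partial d_n/\partial x_{n+1}=0$, it is assumed that for some
$\eta_1,c>0$, all $i$, and all $x\in\R^n$,
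\begin{gather}
\frac{\partial d_i}{\partial x_{i+1}}\leq0,\qquad
\frac{\partial d_i}{\partial x_i}
+\frac{\partial d_i}{\partial x_{i+1}}\geq\eta_1,\label{eq:dom}\\
\Big|\frac{\partial d_i}{\partial x_i}\Big|\leq c,\qquad
\Big|\frac{\partial d_i}{\partial x_{i+1}}\Big|\leq c.\label{eq:bdd}
\end{gather}
For a communication range $r\in\{1,\dots,n\}$ and gains $k_i>0$, the
control law is
\begin{equation}\label{eq:control}
\frac{u_i}{m_i}=-k_i\Big(v_i-v_{i-r}-\sum_{j=0}^{r-1}d_{i-j}\Big)
+\frac{\partial d_i}{\partial x_i}(v_{i-1}-v_i)
+\frac{\partial d_i}{\partial x_{i+1}}(v_i-v_{i+1}),
\end{equation}
where $d_j=0$ and $v_j=v_0$ for $j\leq0$. Put $\epsilon:=1/k_{\min}$,
$\bar k_i:=\epsilon k_i\geq1$ and $\bar k_{\max}:=\max_i\bar k_i$. The
ratios $\bar k_i$ stay fixed when $\epsilon$ varies.

\section{Main results}\label{sec:main}

We begin by writing the closed loop in the coordinates of \citet{wu2024}.
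Let
\[
f_i:=-d_i,\qquad h_i:=\sum_{j=1}^{i-1}d_j,\qquad
y_i:=v_i-v_0-\sum_{j=1}^{i}d_j,
\]
and define the constant $n\times n$ matrices $G$ and $A$ by
\[
(Ga)_i:=a_{i-1}-a_i,\qquad (Aa)_i:=-\bar k_i(a_i-a_{i-r}),
\]
where entries with a nonpositive index are zero. The bracket that
multiplies $k_i$ in~\eqref{eq:control} equals $y_i-y_{i-r}$, and the last
two terms add up to the time derivative of $d_i$. Therefore
\begin{align}
\dot x&=f(x)+Gy,\label{eq:x}\\
\dot y&=\epsilon^{-1}Ay+w-\phi,\qquad
\phi:=\frac{\partial h}{\partial x}(x)\big(f(x)+Gy\big).\label{eq:y}
\end{align}
This is the system (15)--(16) of \citet{wu2024}, with both equations
written in the time $t$. In terms of $z:=y+h(x)$, Eq.~\eqref{eq:y} reads
$\dot z=\epsilon^{-1}A(z-h(x))+w$. By~\eqref{eq:bdd}, the $(x,z)$-system
is globally Lipschitz, so its solutions are unique and exist for all
$t\geq0$.

We measure $y$ in an arbitrary norm $|\cdot|_*$ for which
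\begin{equation}\label{eq:A}
\mu_*(A)\leq-\eta_2\quad\text{with some }\eta_2>0,
\end{equation}
and set $\|G\|_{\infty,*}:=\max_{|a|_*=1}|Ga|_\infty$. \citet{wu2024}
make a particular choice. They cut $a\in\R^n$ into $m:=\lceil n/r\rceil$
consecutive blocks $a^1,\dots,a^m$ of length $r$ (the last one may be
shorter) and take
\begin{equation}\label{eq:block}
|a|_*:=\Big(\sum_{j=1}^m\big(D_{jj}|a^j|_\infty\big)^2\Big)^{1/2}.
\end{equation}
Their positive diagonal matrix $D$ and their rate $\eta_2>0$ are selected
so that, for a given $\bar\epsilon>0$,
\begin{equation}\label{eq:wzd}
\mu_*\Big(A-\epsilon\frac{\partial h}{\partial x}(x)G\Big)\leq-\eta_2
\quad\text{for all }\epsilon\in(0,\bar\epsilon],\ x\in\R^n.
\end{equation}
The next lemma shows that~\eqref{eq:A} covers every such choice, and that
it can always be met. It plays no other role.

\begin{Lemma}\label{lem:norm}
The norm~\eqref{eq:block} satisfies~\eqref{eq:A} in each of the following
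cases:
\begin{enumerate}
\item[(i)] $D$ and $\eta_2$ satisfy~\eqref{eq:wzd};
\item[(ii)] $D=\diag(q,q^2,\dots,q^m)$ with $q=1/(2\bar k_{\max})$, and
$\eta_2=1/2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $\epsilon\to0$ in~\eqref{eq:wzd}; by~\eqref{eq:mu}, $\mu_*$ is
continuous.

(ii) For $0<s\leq1/\bar k_{\max}$ and $b=(I+sA)a$, we have
$|b_i|\leq(1-s)|a_i|+s\bar k_{\max}|a_{i-r}|$. Hence
$q^j|b^j|_\infty\leq(1-s)q^j|a^j|_\infty
+\frac s2q^{j-1}|a^{j-1}|_\infty$, with $a^0:=0$. The triangle inequality
gives $|b|_*\leq(1-s/2)|a|_*$.
\end{proof}

We can now state the main theorem. By Lemma~\ref{lem:norm}(i), its last
assertion contains \citet[Thm.~3]{wu2024}.

\begin{Theorem}\label{thm:main}
Assume~\eqref{eq:dom}, \eqref{eq:bdd} and~\eqref{eq:A}. There is a
constant $\kappa>0$, independent of $\epsilon$, $w$ and the initial
state, such that for all $\epsilon\in(0,1/\kappa]$ and $t\geq0$, every
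solution of~\eqref{eq:x}--\eqref{eq:y} satisfies
\begin{align}
|x(t)-e|_\infty&\leq\exp(-\eta_1t)|x(0)-e|_\infty
+\frac{\epsilon\|G\|_{\infty,*}\|w_t\|_*}{\eta_1\eta_2}+\sigma,
\label{eq:thmx}\\
|y(t)|_*&\leq\exp\Big(-\frac{\eta_2t}{\epsilon}\Big)|y(0)|_*
+\frac{\epsilon\|w_t\|_*}{\eta_2}+\sigma,\label{eq:thmy}
\end{align}
whenever
\begin{equation}\label{eq:sigma}
\sigma\geq2\kappa\epsilon\big(|x(0)-e|_\infty+|y(0)|_*\big)
+(\kappa\epsilon)^2\|w_t\|_*.
\end{equation}
In particular, given $\delta,\sigma,\bar\epsilon>0$, put
$\epsilon^*:=\min\{\bar\epsilon,\,1/\kappa,\,\sigma/(5\kappa\delta)\}$.
If $\epsilon\in(0,\epsilon^*]$ and
$\max\{|x(0)-e|_\infty,|y(0)|_*,\|w\|_*\}\leq\delta$,
then~\eqref{eq:thmx} and~\eqref{eq:thmy} hold for all $t\geq0$.
\end{Theorem}

\begin{proof}
Write $X:=|x-e|_\infty$, $Y:=|y|_*$ and $g:=\|G\|_{\infty,*}$. The
Jacobians of $f$ and $h$ are bounded by~\eqref{eq:bdd}, and $f(e)=0$.
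Hence there is a constant $L\geq1$ such that
\begin{equation}\label{eq:growth}
|\phi|_*\leq L(X+Y)\quad\text{for all }x,y\in\R^n.
\end{equation}
Let $K:=(1+g+g/\eta_1)/\eta_2$ and $\kappa:=2KL$. Fix $t\geq0$ and put
\[
W:=\|w_t\|_*,\qquad S:=Y(0)+\|\phi_t\|_*.
\]
The number $S$ is finite because $\phi$ is continuous along the solution.

Proposition~\ref{prop:basic}, applied to~\eqref{eq:y} with the matrix
$A/\epsilon$ and the input $w-\phi$, gives
\begin{equation}\label{eq:Y}
Y(s)\leq\exp\Big(-\frac{\eta_2s}{\epsilon}\Big)Y(0)
+\frac{\epsilon}{\eta_2}(W+S),\qquad 0\leq s\leq t.
\end{equation}
By the mean value theorem, $f(x)=M\cdot(x-e)$, where the $i$th row of $M$
is the gradient of $-d_i$ at some point. By~\eqref{eq:mu}
and~\eqref{eq:dom}, $\mu_\infty(M)\leq-\eta_1$. We may thus apply
Proposition~\ref{prop:basic} to $x-e$ with the input $Gy$, and
insert~\eqref{eq:Y}. The exponential in~\eqref{eq:Y} has integral at most
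$\epsilon/\eta_2$, and $Y(0)\leq S$, so
\begin{equation}\label{eq:X}
X(s)\leq\exp(-\eta_1s)X(0)+\frac{\epsilon g}{\eta_2}S
+\frac{\epsilon g}{\eta_1\eta_2}(W+S),\qquad 0\leq s\leq t.
\end{equation}
Taking $s=t$ proves~\eqref{eq:thmx} and~\eqref{eq:thmy} for every
$\sigma\geq\epsilon KS$.

It remains to bound $S$. Substituting~\eqref{eq:Y} and~\eqref{eq:X}
into~\eqref{eq:growth} yields
\begin{equation}\label{eq:loop}
S\leq2L\big(X(0)+Y(0)\big)+\epsilon KL(W+S).
\end{equation}
Since $\epsilon KL\leq1/2$, we get
$S\leq4L(X(0)+Y(0))+\kappa\epsilon W$. As $K\leq\kappa$, it follows that
$\epsilon KS$ is at most the right side of~\eqref{eq:sigma}. Under the
hypotheses of the last assertion, that right side is at most
$5\kappa\epsilon\delta\leq\sigma$.
\end{proof}

\begin{Remark}
\citet[Rem.~4]{wu2024} set the small-gain approach aside on the grounds
that it needs $\frac{\partial h}{\partial x}f$ to be bounded on $\R^n$.
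The linear growth bound~\eqref{eq:growth} is enough, and it follows from
their own assumptions. Because~\eqref{eq:growth} is global, there is no
region in which the solution has to be kept. Because the initial
transient of $y$ is integrated in~\eqref{eq:X}, there is no initial
period to split off.
\end{Remark}

\begin{Remark}
\citet{wu2024} also assume that $\gamma:=1-2\bar\epsilon c(r-1)>0$ (their
Condition~(20), as $\min_i\bar k_i=1$), and deduce that a pair
$(D,\eta_2)$ with the property~\eqref{eq:wzd} exists.
Theorem~\ref{thm:main} uses neither the assumption nor the deduction. For
completeness, we note that geometric weights give this existence
statement too. Let $H:=\partial h/\partial x$. It is lower triangular
with a nonpositive diagonal. Each entry is a sum of at most two partial
derivatives of opposite signs, so $|H_{ij}|\leq c$. Thus
$(-HG)_{ij}=H_{ij}-H_{i,j+1}$, with $H_{i,n+1}:=0$, defines a lower
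triangular matrix with a nonpositive diagonal and entries bounded by
$2c$. For $\epsilon\leq\bar\epsilon$, the diagonal blocks of
$A-\epsilon HG$ therefore have $\mu_\infty\leq-\gamma$, and its block
diagonal part has $\mu_*\leq-\gamma$. The blocks below the diagonal have
$\infty$-norms at most some $\beta$ independent of $x$ and $\epsilon$.
With $D=\diag(q,\dots,q^m)$ and $0<q<1$, they form a matrix of induced
norm at most $\beta(q+q^2+\cdots)$. By~\eqref{eq:mu}, a small $q$
gives~\eqref{eq:wzd} with $\eta_2=\gamma/2$.
\end{Remark}

The overshoot bound of \citet[Cor.~1]{wu2024} follows by the same
comparison of norms as in their paper.

\begin{Corollary}\label{cor:sqrt}
Assume~\eqref{eq:dom} and~\eqref{eq:bdd}, and let $|\cdot|_*$ be a norm
of the form~\eqref{eq:block} that satisfies~\eqref{eq:A}. Fix $\sigma>0$,
an essentially bounded $w$, and a bounded set of initial states. For all
sufficiently small $\epsilon$, every solution starting in that set
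satisfies
\[
\|x-e\|_\infty\leq|x(0)-e|_\infty
+\epsilon c'\sqrt{\lceil n/r\rceil}\,\|w\|_\infty+\sigma,
\qquad c':=\frac{\|G\|_{\infty,*}\max_jD_{jj}}{\eta_1\eta_2}.
\]
\end{Corollary}

\begin{proof}
Insert $|a|_*\leq\sqrt m\,(\max_jD_{jj})|a|_\infty$ into~\eqref{eq:thmx}.
\end{proof}

\section{A scaling result for high gains}\label{sec:scale}

The constant $c'$ depends on $n$ and $r$, and \citet{wu2024} do not
pursue this dependence. Theorem~\ref{thm:main} allows us to track $n$ and
$r$ to first order in $\epsilon$, since the norm can be chosen freely and
$w$ enters~\eqref{eq:sigma} only at order $\epsilon^2$. Let the platoon
start at the equilibrium $x(0)=e$, $y(0)=0$, and define the worst-case
amplification
\[
\Gamma:=\sup\Big\{\frac{\|x-e\|_\infty}{\|w\|_\infty}:
0<\|w\|_\infty<\infty\Big\}.
\]

\begin{Theorem}\label{thm:scale}
Assume~\eqref{eq:dom} and~\eqref{eq:bdd}. There is $\kappa>0$, which may
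depend on $n$ and $r$ but not on $\epsilon$, such that for all
$\epsilon\in(0,1/\kappa]$,
\[
\Gamma\leq\frac{8\epsilon}{\eta_1}\,\frac nr+(\kappa\epsilon)^2,
\qquad\text{and, if }r\geq2,\qquad
\Gamma\geq\frac{\epsilon}{c\,\bar k_{\max}}\Big\lceil\frac nr\Big\rceil.
\]
\end{Theorem}

\begin{proof}
Let $Q:=\diag(1+i/n)_{i=1}^n$ and $|a|_*:=|Q^{-1}a|_\infty$, so that
$\mu_*(A)=\mu_\infty(Q^{-1}AQ)$. In~\eqref{eq:mu}, row $i$ of $Q^{-1}AQ$
contributes $-\bar k_i$ if $i\leq r$, and $-\bar k_ir/(n+i)$ if $i>r$.
Hence~\eqref{eq:A} holds with $\eta_2=r/(2n)$. Moreover,
$|a|_*\leq|a|_\infty\leq2|a|_*$, so $\|G\|_{\infty,*}\leq4$ and
$\|w\|_*\leq\|w\|_\infty$. The upper bound follows from~\eqref{eq:thmx}
and~\eqref{eq:sigma}.

Now let $r\geq2$. Take the constant disturbance with $w_i=\bar k_i$ if
$r$ divides $n-i$, and $w_i=0$ otherwise. By Theorem~\ref{thm:main}, $x$
and $y$ are bounded, and so is $z=y+h(x)$. Thus the averages of $\dot x$
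and $\dot z$ over $[0,T]$ tend to zero as $T\to\infty$. Since
$\dot z=\epsilon^{-1}Ay+w$, the average of $y$ tends to
$\bar y:=-\epsilon A^{-1}w$. The recursion
$\bar y_i-\bar y_{i-r}=\epsilon w_i/\bar k_i$ gives
$\bar y_n=\epsilon\lceil n/r\rceil$ and $\bar y_{n-1}=0$. From
$\dot x_n=-d_n+y_{n-1}-y_n$, the average of $d_n$ tends to
$-\epsilon\lceil n/r\rceil$. The lower bound follows because
$|d_n|\leq c|x_n-e_n|$ and $\|w\|_\infty\leq\bar k_{\max}$.
\end{proof}

\begin{Remark}
For $r\geq2$ and small enough $\epsilon$, the ratio of $\Gamma$ to
$\epsilon n/r$ thus lies between two positive constants that depend only
on $\eta_1$, $c$ and $\bar k_{\max}$. This is consistent with
Corollary~\ref{cor:sqrt}, where part of the dependence on $n/r$ is
contained in $c'$. The required size of $\epsilon$ depends on $n$, so
Theorem~\ref{thm:scale} makes no claim about $n\to\infty$ at fixed gains.
\end{Remark}

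\section{Conclusions}

We have proved the high-gain disturbance propagation theorem of
\citet{wu2024} from two applications of the basic matrix measure estimate
and the linear inequality~\eqref{eq:loop}. The argument uses only the
diagonal dominance~\eqref{eq:dom}, the derivative bound~\eqref{eq:bdd},
and a norm in which the constant matrix $A$ is contractive. It also gives
an offset that is linear in the initial error and the disturbance, with a
gain threshold that depends on neither. For $r\geq2$, fixed gain ratios
and sufficiently high gains, this identifies $n/(rk_{\min})$ as the order
of the worst-case amplification from the equilibrium. We have not tried
to optimize the threshold.

\end{document}
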